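# Mixed pools outperform segregated pools under power-of-$d$ load balancing: The case of exponential job sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ first-come first-serve servers with arbitrary rates $\mu_1,\ldots,\mu_K$ and exponential job sizes, under the power-of-$d$ policy with uniform sampling. Izagirre and Makowski found that unequal speeds produce a gain in light traffic. We show that this gain is the first-order term of an exact inequality. For any $K$, $d$ and arrival stream, and at any time after an empty start, the expected number of jobs is at most its average over the $K$ homogeneous pools with rates $\mu_1,\ldots,\mu_K$. With Poisson arrivals of rate $\lambda<K\min_k\mu_k$, the same comparison holds for stationary response and waiting times in the increasing convex order. Hence the policy improves on uniform random assignment whatever the speeds, and upper bounds on the mean response time of identical servers carry over to heterogeneous ones. The homogeneous pool with the mean speed gives a lower bound when the speeds are i.i.d. and bounded, or when $d=K$. We also show that, for each $d\ge2$, suitable speeds make the mean response time fall by an arbitrarily large factor as traffic increases.

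## 1. Introduction

Under the load balancing policy $SQ(d)$, an incoming job samples $d$ of the $K$ servers and joins the shortest sampled queue. The case $d=1$ is uniform random assignment, and $d=K$ is join-the-shortest-queue.

For identical exponential servers the policy is well understood. Joining the shortest queue is optimal (Winston, 1977), and performance improves with $d$ (Turner, 1998). In the many-server limit, two choices already give doubly exponential queue-length tails (Vvedenskaya et al., 1996; Mitzenmacher, 2001). The comparison results rely on sorting the queues by length, which is harmless only when the servers are interchangeable.

With unequal speeds, much of what is known concerns stability or limiting regimes. The stability condition follows from Foss and Chernova (1998). Heavy traffic is treated by Hurtado-Lange and Maguluri (2021) and Luo and Zubeldia (2025). Mukhopadhyay and Mazumdar (2016) analyze the many-server limit with finitely many speeds, and show that $SQ(2)$ can lose to a static policy that knows the speeds. Gardner et al. (2021) design speed-aware variants. For $d=K$, Büke et al. (2026) obtain diffusion limits with individually distinct speeds, using pathwise bounds from auxiliary systems whose servers move between queues.

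Izagirre and Makowski (2017) asked whether $SQ(d)$ keeps its advantage when the servers differ, and examined $d=2$ in light traffic. Write $R(\boldsymbol\mu)$ for the mean response time at arrival rate $\lambda$, and let $U$ be uniform on $\{1,\ldots,K\}$. They showed that
$$
R(\boldsymbol\mu)=\mathbb E[1/\mu_U]-\frac{\lambda}{K-1}\operatorname{Var}[1/\mu_U]+o(\lambda).\tag{1}
$$
So a diversity of speeds is beneficial at first order. The expansion says nothing about any given positive load.

In this paper we find the exact statement behind (1) when job sizes are exponential. For all $K$, all $d$ and all $\lambda<K\min_k\mu_k$,
$$
R(\mu_1,\ldots,\mu_K)\le\frac1K\sum_{k=1}^K R(\mu_k,\ldots,\mu_k).\tag{2}
$$
To read (2), take $K$ servers of each speed and arrange them in $K$ pools of size $K$, each fed at rate $\lambda$. Giving every pool one server of each speed is at least as good as grouping equal speeds together. The inequality also holds for all moments, and it has a transient version that needs no stability assumption. Since random assignment is unstable when $\lambda\ge K\min_k\mu_k$, this settles the question of Izagirre and Makowski for exponential job sizes. We do not treat the general job size distributions that they allow.

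Inequality (2) has the form of the rearrangement inequality of Lorentz (1953) for supermodular functions. We do not know whether $R$ is supermodular in the speeds. Instead we prove supermodularity for pairs of speed vectors one of which is constant, and show that this is enough. The argument needs structural properties only for the value function of the *homogeneous* system. It uses the Markov reward comparison method (van Dijk, 1998) and the event-by-event propagation of such properties (Koole, 2006).

The results are stated in Section 2 and discussed in Section 3. Section 4 contains two auxiliary results, and Section 5 the identity on which the comparisons rest. The proofs are completed in Sections 6–9.

## 2. Main results

We write $\mathbb N=\{0,1,\ldots\}$, $e_k$ for the $k$th unit vector and $\mathbf 1=(1,\ldots,1)$. Vectors are compared componentwise. The vectors $\boldsymbol\mu\wedge c$ and $\boldsymbol\mu\vee c$ have entries $\min(\mu_k,c)$ and $\max(\mu_k,c)$, and $\bar\mu=\frac1K\sum_k\mu_k$.

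### 2.1. Model and assumptions

There are $K\ge2$ first-come first-serve (FCFS) servers with infinite buffers. Job sizes are i.i.d. exponential, so that service times at server $k$ are exponential with some rate $\mu_k>0$.

Fix $1\le d\le K$. Each job draws an ordered sample of $d$ distinct servers, uniformly and independently of everything else. It joins the first sampled server among those holding the fewest jobs. Ties are therefore broken uniformly.

Unless stated otherwise, the arrival epochs form an arbitrary point process, independent of the job sizes and samples, with finitely many points in bounded intervals. Simultaneous arrivals are assigned one at a time. The system starts empty, and $X^{\boldsymbol\mu}(t)\in\mathbb N^K$ denotes the vector of queue lengths at time $t$, jobs in service included.

Put $\Delta_if(x)=f(x+e_i)-f(x)$. Let $\mathcal C$ be the class of functions $f:\mathbb N^K\to\mathbb R_+$ that are invariant under permutations of the coordinates and satisfy

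- **(C1)** $\Delta_if\ge0$ for all $i$;
- **(C2)** $\Delta_i\Delta_jf\ge0$ for all $i$ and $j$, including $i=j$;
- **(C3)** $\Delta_if(x)\ge\Delta_jf(x)$ whenever $x_i>x_j$.

Condition (C2) is directional convexity (Shaked and Shanthikumar, 1990), and (C3) is Schur convexity. The class contains $\sum_k\varphi(x_k)$ and $\varphi(\sum_kx_k)$ for every nonnegative, nondecreasing, convex $\varphi$.

### 2.2. Comparisons at a fixed time

Fix the arrival process, a time $t\ge0$ and $f\in\mathcal C$. Set
$$
F(\boldsymbol\mu)=\mathbb E\big[f(X^{\boldsymbol\mu}(t))\big]\in[0,\infty].
$$

**Theorem 2.1.** *For every $\boldsymbol\mu\in(0,\infty)^K$,*
$$
F(\boldsymbol\mu)\le\frac1K\sum_{k=1}^KF(\mu_k\mathbf 1).\tag{3}
$$
*Moreover, for every $c>0$,*
$$
F(\boldsymbol\mu)+F(c\mathbf 1)\le F(\boldsymbol\mu\wedge c)+F(\boldsymbol\mu\vee c).\tag{4}
$$

The next result gives bounds in the other direction.

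**Theorem 2.2.** *(a) Suppose that $\mu_1,\ldots,\mu_K$ are bounded i.i.d. positive random variables, drawn once and independently of everything else. Then*
$$
F(\mathbb E[\mu_1]\mathbf 1)\le\mathbb E[F(\boldsymbol\mu)]\le\mathbb E[F(\mu_1\mathbf 1)].
$$
*(b) If $d=K$, then $F(\bar\mu\mathbf 1)\le F(\boldsymbol\mu)$ for every fixed $\boldsymbol\mu$.*

### 2.3. Comparisons in steady state

Now let arrivals be Poisson with rate $\lambda$, and put $a=\lambda/K$. Let $(m)_d=m(m-1)\cdots(m-d+1)$, and define
$$
\Lambda(m)=\lambda\frac{(m)_d}{(K)_d},\qquad \rho=\max_{1\le m\le K}\frac{\Lambda(m)}{M(m)},
$$
where $M(m)$ is the sum of the $m$ smallest rates. The quantity $\Lambda(m)$ is the rate of jobs whose sample lies inside a given set of $m$ servers.

The system is stable when $\rho<1$ (see Section 8). This holds if $a<\min_k\mu_k$, since $\Lambda(m)\le am$. For $d=K$ it holds if $a<\bar\mu$.

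Let $T(\boldsymbol\mu)$ and $W(\boldsymbol\mu)$ be the stationary response time and waiting time, so that $R(\boldsymbol\mu)=\mathbb E[T(\boldsymbol\mu)]$. When the argument is random, these symbols refer to the corresponding mixture of laws. We write $\le_{\rm st}$ for the usual stochastic order and $\le_{\rm icx}$ for the increasing convex order.

**Theorem 2.3.** *(a) Assume $a<\min_k\mu_k$, and let $T_{\rm rand}$ be the stationary response time under uniform random assignment with rates $\boldsymbol\mu$. Then*
$$
T(\boldsymbol\mu)\ \le_{\rm icx}\ T(\mu_U\mathbf 1)\ \le_{\rm st}\ T_{\rm rand}.\tag{5}
$$
*The same relations hold for waiting times. In particular (2) holds, and it is strict if $d\ge2$ and the rates are not all equal.*

*(b) If the rates are i.i.d. with values in a compact subset of $(a,\infty)$, then $T(\mathbb E[\mu_1]\mathbf 1)\le_{\rm icx}T(\boldsymbol\mu)$. If $d=K$ and the rates are fixed with $a<\bar\mu$, then $T(\bar\mu\mathbf 1)\le_{\rm icx}T(\boldsymbol\mu)$. Both relations also hold for waiting times.*

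The bounds become explicit in large systems. For $d\ge2$ and $c>a$, put
$$
r(c)=\frac1a\sum_{n\ge1}(a/c)^{(d^n-1)/(d-1)}.
$$

**Corollary 2.4.** *Fix $d\ge2$ and $b>a>0$, and let $K\to\infty$ with $\lambda=Ka$. Then*
$$
R(\boldsymbol\mu)\le\frac1K\sum_{k=1}^Kr(\mu_k)+o(1)
$$
*uniformly over $\boldsymbol\mu\in[b,\infty)^K$. If the rates are i.i.d. with a fixed bounded law on $[b,\infty)$, then*
$$
r(\mathbb E[\mu_1])-o(1)\le\mathbb E[R(\boldsymbol\mu)]\le\mathbb E[r(\mu_1)]+o(1).
$$

The last result also covers loads at which the slowest homogeneous pool is unstable.

**Proposition 2.5.** *Assume $\rho<1$ and $\min_k\mu_k\ge\lambda/(K)_d$. Then*
$$
\frac1K\sum_{k=1}^K\frac1{a+\mu_k}\ \le\ R(\boldsymbol\mu)\ \le\ \frac{d(d+1)^2}{1-\rho}\cdot\frac1K\sum_{k=1}^K\frac1{a+\mu_k}.\tag{6}
$$

## 3. Discussion

**The light traffic formula.** Define the gain from mixing by
$$
g(\boldsymbol\mu)=\frac1K\sum_kR(\mu_k\mathbf 1)-R(\boldsymbol\mu).
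$$
For $d=2$, applying (1) to each term gives
$$
g(\boldsymbol\mu)=\frac{\lambda\operatorname{Var}[1/\mu_U]}{K-1}+o(\lambda).
$$
Thus the variance in (1) gives the initial slope of a quantity that, for unequal rates, stays positive on the whole interval $0<\lambda<K\min_k\mu_k$. We make no use of the second derivative computed by Izagirre and Makowski, which omits the wait of a job that finds both sampled servers busy.

**More diversity, more gain.** Let $c$ and all the rates exceed $a$. The steady-state form of (4) reads
$$
g(\boldsymbol\mu)\ge g(\boldsymbol\mu\wedge c)+g(\boldsymbol\mu\vee c).
$$
Both terms on the right are nonnegative. Clipping the speeds from above or below can therefore only reduce the gain.

**Transferring bounds.** Fix $K$, $d$ and $\lambda$, and suppose that $R(c\mathbf 1)\le\varphi(c)$ for all $c>a$. Then (2) gives $R(\boldsymbol\mu)\le\frac1K\sum_k\varphi(\mu_k)$ on $(a,\infty)^K$. No bound of this additive form can improve on (2), which is an equality for constant vectors.

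Corollary 2.4 is one instance. As $c\downarrow a$, the function $r(c)$ grows only logarithmically in $1/(c-a)$, while random assignment costs $1/(c-a)$. Take the two speeds $2$ and $10$ simulated by Izagirre and Makowski, in equal proportions, with $d=2$ and $a=1.9$. The many-server bound is about $0.90$, against $5.06$ for random assignment.

**The depth of the decrease.** The slope in (1) vanishes as $K\to\infty$, but the decrease itself can be arbitrarily deep in large systems. Fix $d\ge2$ and an integer $L\ge2$, and let $K$ be a multiple of $L$. Give rate $1$ to $K/L$ servers and rate $L^d$ to the others. By (5) and (6), $R$ tends to $\mathbb E[1/\mu_U]\ge1/L$ as $\lambda\downarrow0$.

Now take $a=L^{d-1}/2$. The convex function $\lambda(m/K)^d$ dominates $\Lambda(m)$. It is at most $M(m)/2$ at $m=0$, $K/L$ and $K$, and $M$ is linear between these points. Hence $\rho\le1/2$. For all large $K$, Proposition 2.5 applies and gives
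$$
R\le2d(d+1)^2\Big(\frac1{La}+\frac1{L^d}\Big)=\frac{6d(d+1)^2}{L^d}.
$$
Adding traffic has divided the mean response time by at least $L^{d-1}/(6d(d+1)^2)$.

**Processor sharing.** With exponential job sizes, the queue-length process is the same under FCFS and processor sharing. Theorems 2.1 and 2.2, and all the statements about $R$, therefore hold for both disciplines.

**What is left open.** Formula (1) is valid for general job sizes with an exponential moment, which suggests that (2) may extend to them. Our proof does not. We also do not know whether Theorem 2.2(b) holds for $1<d<K$.

## 4. Two auxiliary results

Choose $\nu$ at least as large as every rate under consideration. We generate services from a Poisson clock of rate $K\nu$, independent of the arrivals. At each tick, draw $k$ uniformly from $\{1,\ldots,K\}$ and $\xi$ uniformly from $[0,\nu]$. If $\xi\le\mu_k$, the tick has *mark* $k$ and the state moves from $x$ to $(x-e_k)^+$. Otherwise the tick is void.

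Let $A$ be the transition operator of an arrival, and $D_{\boldsymbol\mu}$ that of a tick. With $\nabla_kf(x)=f(x)-f((x-e_k)^+)$, we have
$$
D_{\boldsymbol\mu}f=f-\frac1{K\nu}\sum_k\mu_k\nabla_kf.\tag{7}
$$

The first lemma is the usual monotone coupling of the supermarket model (see, e.g., Luczak and McDiarmid, 2006).

**Lemma 4.1.** *Run two systems with rates $\boldsymbol\mu\ge\boldsymbol\mu'$ on the same arrivals, samples, ticks and pairs $(k,\xi)$. If their states satisfy $x\le x'$ initially, they do so at all times.*

**Proof.** A tick with mark $k$ in the second system also has mark $k$ in the first, so ticks preserve the order. Suppose that an arrival joins server $k$ in the first system. If $x_k<x'_k$, the order is preserved. If $x_k=x'_k$, every other queue is at least as long in the second system as in the first. The job then joins $k$ there as well. ∎

The second lemma concerns identical servers only.

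**Lemma 4.2.** *If $f\in\mathcal C$ and $0<c\le\nu$, then $Af$ and $D_{c\mathbf 1}f$ belong to $\mathcal C$. Each $\nabla_kf$ is nonnegative and nondecreasing.*

**Proof.** By (C1) and (C2), each $\Delta_kf$ is nonnegative and nondecreasing. The last claim follows, because $\nabla_kf(x)$ equals $\Delta_kf(x-e_k)$ if $x_k\ge1$ and $0$ otherwise.

By (C3) and symmetry,
$$
f(y+e_i)\ge f(y+e_j)\quad\text{whenever }y_i\ge y_j.\tag{8}
$$
The functions $Af$ and $D_{c\mathbf 1}f$ are nonnegative and symmetric. Conditions (C1)–(C3) are preserved under convex combinations, so we may check them one event at a time.

*Services.* Let $h(x)=f(y)$ with $y=(x-e_k)^+$. Then $\Delta_ih(x)=\Delta_if(y)$, except that $\Delta_ih(x)=0$ when $i=k$ and $x_k=0$. So $\Delta_ih$ is nonnegative and nondecreasing, which gives (C1) and (C2).

If $x_i>x_j$, then $x_i\ge1$ and $y_i\ge y_j$. By (8),
$$
\Delta_ih(x)=\Delta_if(y)\ge\Delta_jf(y)\ge\Delta_jh(x).
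$$
This is (C3).

*Arrivals.* By (8), $Af$ is the average, over the sets $S$ of $d$ servers, of
$$
h(x)=\min_{k\in S}f(x+e_k).
$$
The minimum is attained at any shortest queue in $S$. Clearly $h$ satisfies (C1).

For (C2), let $p$ be a shortest queue in $S$ at state $x$. Suppose first that $p\notin\{i,j\}$. Then $p$ is still shortest at $x+e_i+e_j$, and (C2) for $f$ gives
$$
\begin{aligned}
h(x+e_i)+h(x+e_j)&\le f(x+e_p+e_i)+f(x+e_p+e_j)\\
&\le f(x+e_p)+f(x+e_p+e_i+e_j)\\
&=h(x)+h(x+e_i+e_j).
\end{aligned}
$$
Otherwise we may assume $p=i$. Let $q$ be a shortest queue in $S$ at $x+e_i+e_j$. Applying (C2) for $f$ at $x+e_i$, in the directions $q$ and $j$, gives
$$
\begin{aligned}
h(x+e_i)+h(x+e_j)&\le f(x+e_i+e_q)+f(x+e_i+e_j)\\
&\le f(x+e_i)+f(x+e_i+e_j+e_q)\\
&=h(x)+h(x+e_i+e_j).
\end{aligned}
$$
Both computations allow $i=j$.

For (C3), let $x_i>x_j$, and let $k$ be a shortest queue in $S$ at $x+e_i$. The vector $y=x+e_k$ satisfies $y_i\ge y_j$. By (8),
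$$
h(x+e_i)=f(y+e_i)\ge f(y+e_j)\ge h(x+e_j).\qquad∎
$$

## 5. A comparison identity

Condition on the arrival epochs and the tick epochs in $[0,t]$. They determine a finite sequence of $n$ steps, each an arrival or a tick. The law of this sequence does not depend on $\boldsymbol\mu$. It therefore suffices to prove Theorems 2.1 and 2.2 for a fixed sequence and then integrate.

Accordingly, in Sections 5–7 we write $F(\boldsymbol\mu)=\mathbb E[f(Y^{\boldsymbol\mu}_n)]$, where $Y^{\boldsymbol\mu}_\ell$ is the state after $\ell$ steps and $Y_0^{\boldsymbol\mu}=0$. Only finitely many states can be reached, so every expectation is finite.

Fix $c\in(0,\nu]$. Let $h_\ell(x)$ be the expected final value of $f$ in the homogeneous system with rate $c$, given that its state after step $\ell$ is $x$. Thus $h_n=f$. Also $h_{\ell-1}=Ah_\ell$ if step $\ell$ is an arrival, and $h_{\ell-1}=D_{c\mathbf 1}h_\ell$ if it is a tick. By Lemma 4.2, every $h_\ell$ belongs to $\mathcal C$. Define
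$$
G_k^c(\boldsymbol\mu)=\frac1{K\nu}\sum_{\ell:\ \text{step }\ell\text{ is a tick}}\mathbb E\big[\nabla_kh_\ell(Y^{\boldsymbol\mu}_{\ell-1})\big].
$$

**Lemma 5.1.** *For all $\boldsymbol\mu\in(0,\nu]^K$,*
$$
F(\boldsymbol\mu)-F(c\mathbf 1)=\sum_{k=1}^K(c-\mu_k)\,G_k^c(\boldsymbol\mu).\tag{9}
$$
*Each $G_k^c$ is nonincreasing in every coordinate of $\boldsymbol\mu$, and $G_k^c(b\mathbf 1)$ does not depend on $k$.*

**Proof.** The left side of (9) is the telescoping sum
$$
\sum_{\ell=1}^n\mathbb E\big[h_\ell(Y_\ell^{\boldsymbol\mu})-h_{\ell-1}(Y^{\boldsymbol\mu}_{\ell-1})\big].
$$
An arrival step contributes zero. A tick contributes $\mathbb E[(D_{\boldsymbol\mu}-D_{c\mathbf 1})h_\ell(Y^{\boldsymbol\mu}_{\ell-1})]$, and (7) then yields (9).

The functions $\nabla_kh_\ell$ do not depend on $\boldsymbol\mu$, and they are nondecreasing by Lemma 4.2. Lemma 4.1 now gives the monotonicity of $G_k^c$. The last claim follows from the symmetry of $h_\ell$ and the exchangeability of $Y_{\ell-1}^{b\mathbf 1}$. ∎

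## 6. A proof of Theorem 2.1

We begin with (4). Since $\boldsymbol\mu\wedge c\le\boldsymbol\mu\le\boldsymbol\mu\vee c$, Lemma 5.1 gives
$$
\begin{aligned}
F(\boldsymbol\mu)-F(c\mathbf 1)
&=\sum_k(c-\mu_k)^+G_k^c(\boldsymbol\mu)-\sum_k(\mu_k-c)^+G_k^c(\boldsymbol\mu)\\
&\le\sum_k(c-\mu_k)^+G_k^c(\boldsymbol\mu\wedge c)-\sum_k(\mu_k-c)^+G_k^c(\boldsymbol\mu\vee c)\\
&=\big[F(\boldsymbol\mu\wedge c)-F(c\mathbf 1)\big]+\big[F(\boldsymbol\mu\vee c)-F(c\mathbf 1)\big].
\end{aligned}
$$
The last step applies (9) to $\boldsymbol\mu\wedge c$ and to $\boldsymbol\mu\vee c$. This proves (4).

We prove (3) by induction on the number of distinct rates. With one rate there is nothing to show.

Suppose that $m$ servers have rate $b$ and the others have rate $c>b$. Then $\boldsymbol\mu\ge b\mathbf 1$, so
$$
\begin{aligned}
F(\boldsymbol\mu)-F(c\mathbf 1)&=(c-b)\sum_{k:\mu_k=b}G_k^c(\boldsymbol\mu)\\
&\le(c-b)\,m\,G_1^c(b\mathbf 1)=\frac mK\big[F(b\mathbf 1)-F(c\mathbf 1)\big].
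\end{aligned}
$$
The last equality is (9) at $b\mathbf 1$. This is (3) for two rates.

With three or more distinct rates, let $c$ be one that is neither the smallest nor the largest. Both $\boldsymbol\mu\wedge c$ and $\boldsymbol\mu\vee c$ have fewer distinct rates than $\boldsymbol\mu$. By (4) and the induction hypothesis,
$$
F(\boldsymbol\mu)\le\frac1K\sum_k\Big[F\big((\mu_k\wedge c)\mathbf 1\big)+F\big((\mu_k\vee c)\mathbf 1\big)-F(c\mathbf 1)\Big].
$$
The $k$th bracket equals $F(\mu_k\mathbf 1)$, which completes the proof. ∎

## 7. A proof of Theorem 2.2

### 7.1. Independent rates

The upper bound is the expectation of (3). For the lower bound, take $c=\mathbb E[\mu_1]$, and let $\boldsymbol\mu^{(k)}$ be $\boldsymbol\mu$ with its $k$th entry replaced by $c$. Since $G_k^c$ is nonincreasing in $\mu_k$,
$$
(c-\mu_k)G_k^c(\boldsymbol\mu)\ge(c-\mu_k)G_k^c(\boldsymbol\mu^{(k)}).
$$
The right side has mean zero by independence. Taking expectations in (9) proves (a).

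### 7.2. The case $d=K$

We first show that $G_i^c(\boldsymbol\mu)\ge G_j^c(\boldsymbol\mu)$ whenever $\mu_i\le\mu_j$. Fix a tick $\ell$, and put $\psi=\nabla_ih_\ell-\nabla_jh_\ell$ and $Y=Y^{\boldsymbol\mu}_{\ell-1}$. It is enough to show that $\mathbb E[\psi(Y)]\ge0$.

The function $\psi$ changes sign when coordinates $i$ and $j$ are exchanged. It is nonnegative when $x_i>x_j$. This follows from (C3) at $x-e_i-e_j$ if $x_j\ge1$, and from (C1) if $x_j=0$.

Let $\omega$ be a sequence of samples and marks for the first $\ell-1$ steps that leads to $Y_i>Y_j$. Let $s\ge0$ be the last step after which queues $i$ and $j$ are equal. Form $\omega'$ by exchanging the labels $i$ and $j$ in all samples and marks after step $s$. The map $\omega\mapsto\omega'$ is a bijection onto the sequences leading to $Y_i<Y_j$, and it reverses the sign of $\psi(Y)$.

Let $n_i$ and $n_j$ be the numbers of marks $i$ and $j$ in $\omega$ after step $s$. Then
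$$
\mathbb P[\omega]/\mathbb P[\omega']=(\mu_j/\mu_i)^{n_j-n_i}.
$$
The difference between the two queues changes by at most one per step. Hence queue $i$ is strictly longer than queue $j$ after each of the steps $s+1,\ldots,\ell-1$. This has two consequences:

- Since $d=K$, server $i$ receives no job after step $s+1$.
- Step $s+1$ does not have mark $i$, and every later mark $i$ removes a job.

Therefore $1\le Y_i-Y_j\le1-n_i+n_j$. So $n_j\ge n_i$ and $\mathbb P[\omega]\ge\mathbb P[\omega']$. Summing over $\omega$ gives $\mathbb E[\psi(Y)]\ge0$.

Finally, (9) with $c=\bar\mu$ yields
$$
F(\boldsymbol\mu)-F(\bar\mu\mathbf 1)=\frac1K\sum_{i<j}(\mu_j-\mu_i)\big(G_i^c(\boldsymbol\mu)-G_j^c(\boldsymbol\mu)\big)\ge0.\qquad∎
$$

## 8. Proofs of Theorem 2.3 and Corollary 2.4

### 8.1. The stationary regime

For a state $x$, let $S_n=\{k:x_k\ge n\}$. A job joins a queue in $S_n$ exactly when its whole sample lies in $S_n$. The drift of $\sum_kx_k^2$ is thus at most
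$$
2\sum_{n\ge1}\Big(\Lambda(|S_n|)-\sum_{k\in S_n}\mu_k\Big)+\lambda+K\bar\mu\ \le\ -2(1-\rho)\sum_k\mu_kx_k+\lambda+K\bar\mu.
$$
So the chain is positive recurrent when $\rho<1$.

Let $X$ have the stationary law. By Lemma 4.1, $X^{\boldsymbol\mu}(u)$ increases stochastically to $X$ as $u\to\infty$. Expectations of nonnegative nondecreasing functions therefore converge monotonically.

In steady state, jobs that join server $k$ and find $n$ jobs there arrive at rate
$$
\mu_k\,\mathbb P[X_k=n+1],\tag{10}
$$
because upward and downward crossings of each level balance. Put $N_n=\#\{k:X_k\ge n\}$. Summing (10) over servers and over levels at least $n$ gives
$$
\sum_k\mu_k\,\mathbb P[X_k\ge n+1]=\mathbb E[\Lambda(N_n)],\qquad n\ge0.\tag{11}
$$

### 8.2. The increasing convex order

Let $E_n$ be a sum of $n$ independent unit exponentials, and let $\Pi_z$ be Poisson with mean $z$, both independent of $X$. Then
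$$
\mathbb E[(E_n-z)^+]=\int_z^\infty\mathbb P[\Pi_y<n]\,dy=\mathbb E[(n-\Pi_z)^+].
$$
A job counted in (10) has response time distributed as $E_{n+1}/\mu_k$ and waiting time distributed as $E_n/\mu_k$. For $t\ge0$ it follows that
$$
\begin{aligned}
\lambda\,\mathbb E[(T(\boldsymbol\mu)-t)^+]&=\sum_k\mathbb E[(X_k-\Pi_{\mu_kt})^+],\\
\lambda\,\mathbb E[(W(\boldsymbol\mu)-t)^+]&=\sum_k\mathbb E[(X_k-\Pi_{\mu_kt}-1)^+].
\end{aligned}\tag{12}
$$

Now consider the arrival process that is Poisson on $[0,u]$ and has no points afterwards. Observe the system at time $u+t$, with $f(x)=\sum_kx_k$ or $f(x)=\sum_k(x_k-1)^+$. Both functions belong to $\mathcal C$. As $u\to\infty$, the corresponding values of $F(\boldsymbol\mu)$ increase to the right sides of (12).

Theorems 2.1 and 2.2 apply to this arrival process. By monotone convergence, their inequalities hold for $\mathbb E[(T(\boldsymbol\mu)-t)^+]$ and $\mathbb E[(W(\boldsymbol\mu)-t)^+]$, for every $t\ge0$. This proves all the relations $\le_{\rm icx}$ in Theorem 2.3. The case $t=0$ of (4) gives the inequality for $g$ in Section 3.

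### 8.3. Random assignment

Consider identical servers of rate $c>a$. From (11) and $\Lambda(m)\le am$ we obtain
$$
\mathbb P[X_1\ge n]\le(a/c)^n.\tag{13}
$$
An arriving job finds at least $n$ jobs at its server with probability
$$
\mathbb E[\Lambda(N_n)]/\lambda\le\mathbb P[X_1\ge n]\le(a/c)^n.
$$
The last expression is the corresponding probability in the $M/M/1$ queue with rates $a$ and $c$. So $T(c\mathbf 1)$ and $W(c\mathbf 1)$ are stochastically dominated by their $M/M/1$ counterparts. Mixing over $c=\mu_U$ proves the second relation in (5), and its analogue for waiting times.

### 8.4. Strictness

Let $d\ge2$, and label the servers so that $a<\mu_1\le\cdots\le\mu_K$, with $\mu_1<\mu_K$. Write $\theta_k(\boldsymbol\mu)=\mu_k\mathbb P[X_k>0]$ for the throughput of server $k$. These throughputs sum to $\lambda$.

The analogue of (2) for mean waiting times has already been proved. It therefore suffices to show that the mean service time satisfies
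$$
\frac1\lambda\sum_k\frac{\theta_k(\boldsymbol\mu)}{\mu_k}<\frac1K\sum_k\frac1{\mu_k}.\tag{14}
$$

Take $m$ with $\mu_m<\mu_{m+1}$, and put $c=\mu_m$. We claim that
$$
\sum_{k\le m}\theta_k(\boldsymbol\mu)<\sum_{k\le m}\theta_k(\boldsymbol\mu\wedge c)=\lambda-\sum_{k>m}\theta_k(\boldsymbol\mu\wedge c)\le ma.\tag{15}
$$
For the last inequality, compare $\boldsymbol\mu\wedge c$ with $c\mathbf 1$ by Lemma 4.1. This gives $\theta_k(\boldsymbol\mu\wedge c)\ge a$ for $k>m$.

For the first inequality, couple the systems with rates $\boldsymbol\mu$ and $\boldsymbol\mu\wedge c$ as in Lemma 4.1. Their states satisfy $X\le X'$, so $\theta_k(\boldsymbol\mu)\le\theta_k(\boldsymbol\mu\wedge c)$ for $k\le m$. The pair returns to $(0,0)$ whenever $X'$ empties. Hence every state reachable from $(0,0)$ has positive stationary probability. One such state is reached in three steps:

1. An arrival whose sample begins with $K$ leads to $(e_K,e_K)$.
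2. A tick with $k=K$ and $c<\xi\le\mu_K$ leads to $(0,e_K)$.
3. An arrival whose sample begins with $K,1$ leads to $(e_K,e_K+e_1)$.

Thus $\mathbb P[X_1=0<X_1']>0$, and the inequality for $k=1$ is strict. This proves (15).

Summation by parts now gives
$$
\sum_k\frac{\theta_k(\boldsymbol\mu)-a}{\mu_k}=\sum_{m<K}\Big(\frac1{\mu_m}-\frac1{\mu_{m+1}}\Big)\sum_{k\le m}\big(\theta_k(\boldsymbol\mu)-a\big)<0,
$$
which is (14). The proof of Theorem 2.3 is complete. ∎

### 8.5. Many servers

We use the following known result. For identical exponential servers of rate $c>a$ and fixed $d\ge2$, the stationary probabilities satisfy
$$
\mathbb P[X_1\ge n]\to(a/c)^{(d^n-1)/(d-1)}\qquad(K\to\infty).
$$
See Vvedenskaya et al. (1996), Mitzenmacher (2001) and Bramson et al. (2012).

By (13) and dominated convergence, $R(c\mathbf 1)=\mathbb E[X_1]/a$ tends to $r(c)$. The functions $c\mapsto R(c\mathbf 1)$ are nonincreasing by Lemma 4.1, and $r$ is continuous. All of them are bounded by $1/(c-a)$. The convergence is therefore uniform on $[b,\infty)$, and Corollary 2.4 follows from Theorem 2.3. ∎

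## 9. A proof of Proposition 2.5

An idle server receives every job whose sample begins with it. By (10), $\mu_k\mathbb P[X_k>0]\ge a\,\mathbb P[X_k=0]$. Hence $\mathbb E[X_k]\ge a/(a+\mu_k)$, and Little's law gives the lower bound.

For the upper bound, set $B=\sum_k\min(1,da/\mu_k)$. Note that
$$
B\le(d+1)\sum_k\frac a{a+\mu_k}.\tag{16}
$$

In every state, each server receives jobs at rate at most $da$. The arrivals can thus be generated by thinning $K$ independent Poisson processes of rate $da$, one per server. The queues are then dominated by independent $M/M/1$ queues. It follows that $N_1$ is stochastically dominated by a sum of independent Bernoulli variables with total mean $B$. Therefore $\mathbb E[N_1]\le B$ and $\mathbb E[(N_1)_d]\le B^d$.

The left side of (11) is at least $\mathbb E[M(N_{n+1})]$, which is at least $\mathbb E[\Lambda(N_{n+1})]/\rho$. By induction,
$$
\mathbb E[(N_n)_d]\le\rho^{n-1}B^d,\qquad n\ge1.
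$$
Since $((m-d+1)^+)^d\le(m)_d$, Jensen's inequality yields
$$
\mathbb E[(N_n-d+1)^+]\le\rho^{(n-1)/d}B.
$$

Next, (11) and the assumption $\min_k\mu_k\ge\lambda/(K)_d$ give $\mathbb P[N_{n+1}\ge1]\le\mathbb E[(N_n)_d]$. A probability is at most its $d$th root, so
$$
\mathbb P[N_{n+1}\ge1]\le\rho^{(n-1)/d}B,\qquad n\ge1.
$$

Finally, $N_n$ is at most $(N_n-d+1)^+$ plus $d-1$ times the indicator of $\{N_n\ge1\}$. Summing over $n$ and using $1-\rho\le d(1-\rho^{1/d})$, we get
$$
\lambda R(\boldsymbol\mu)=\sum_{n\ge1}\mathbb E[N_n]\le(d-1)B+\frac{dB}{1-\rho^{1/d}}\le\frac{d(d+1)B}{1-\rho}.
$$
Together with (16), this is the upper bound in (6). ∎

## References

Bramson, M., Lu, Y., Prabhakar, B. (2012). Asymptotic independence of queues under randomized load balancing. *Queueing Systems* 71, 247–292.

Büke, B., Mukhopadhyay, A., Tekin, Ö. (2026). Load balancing with individually heterogeneous servers. arXiv:2607.13748.

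Foss, S., Chernova, N. (1998). On the stability of a partially accessible multi-station queue with state-dependent routing. *Queueing Systems* 29, 55–73.

Gardner, K., Abdul Jaleel, J., Wickeham, A., Doroudi, S. (2021). Scalable load balancing in the presence of heterogeneous servers. *Performance Evaluation* 145, 102151.

Hurtado-Lange, D., Maguluri, S. T. (2021). Throughput and delay optimality of power-of-$d$ choices in inhomogeneous load balancing systems. *Operations Research Letters* 49, 616–622.

Izagirre, A., Makowski, A. M. (2017). Light traffic behavior under the power-of-two load balancing strategy: The case of heterogeneous servers. arXiv:1701.06004.

Koole, G. (2006). Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems* 1, 1–76.

Lorentz, G. G. (1953). An inequality for rearrangements. *American Mathematical Monthly* 60, 176–179.

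Luczak, M. J., McDiarmid, C. (2006). On the maximum queue length in the supermarket model. *Annals of Probability* 34, 493–527.

Luo, Y., Zubeldia, M. (2025). Load balancing policies in heterogeneous systems: Non-monotone stability and heavy-traffic optimality. arXiv:2510.14284.

Mitzenmacher, M. (2001). The power of two choices in randomized load balancing. *IEEE Transactions on Parallel and Distributed Systems* 12, 1094–1104.

Mukhopadhyay, A., Mazumdar, R. R. (2016). Analysis of randomized join-the-shortest-queue (JSQ) schemes in large heterogeneous processor-sharing systems. *IEEE Transactions on Control of Network Systems* 3, 116–126.

Shaked, M., Shanthikumar, J. G. (1990). Parametric stochastic convexity and concavity of stochastic processes. *Annals of the Institute of Statistical Mathematics* 42, 509–531.

Turner, S. R. E. (1998). The effect of increasing routing choice on resource pooling. *Probability in the Engineering and Informational Sciences* 12, 109–124.

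van Dijk, N. M. (1998). Bounds and error bounds for queueing networks. *Annals of Operations Research* 79, 295–319.

Vvedenskaya, N. D., Dobrushin, R. L., Karpelevich, F. I. (1996). Queueing system with selection of the shortest of two queues: An asymptotic approach. *Problems of Information Transmission* 32, 15–27.

Winston, W. (1977). Optimality of the shortest line discipline. *Journal of Applied Probability* 14, 181–189.
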